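# Robust Sensing with Gaussian Matrices up to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector in $\mathbb R^n$ is observed by $k$ sensors, each supplying $m$ Gaussian linear measurements. A fraction $\beta$ of the sensors is reliable, and the rest report arbitrary data. With $\gamma=n/(km)$, Kekatos and Giannakis proved that a second-order cone program (SOCP) recovers the vector if $\beta>(1+\sqrt\gamma)/2$ and $m$ is large. Identifiability, however, needs only $\beta\ge(1+\gamma)/2$. This exact limit is attained here in polynomial time, for the same Gaussian matrices, by solving a bounded number of weighted SOCPs. For $\gamma<1/3$, it suffices that $m$ exceed a constant. For every $\gamma<1$, it suffices that also $m\ge k^{15}$. More generally, all vectors consistent with $\beta k$ sensors are listed if $\beta>4\gamma/(1+3\gamma)$ and $m$ exceeds a constant, or if $\beta>\gamma$ and $m$ exceeds a polynomial in $k$. The threshold $\gamma$ is again optimal. The guarantees hold for all data simultaneously and are stable under noise.

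## I. Introduction

In robust sensing (RS), a fusion center must estimate a vector from sensors that are individually under-determined and not all trustworthy. Kekatos and Giannakis [1] showed that satisfying as many sensors as possible is NP-hard, and relaxed the task to minimizing the sum of the residual norms. Their main result [1, Th. 2] concerns Gaussian sensing matrices. If $\beta>(1+\sqrt\gamma)/2$ and $m$ is at least of order $(2\beta-1-\sqrt\gamma)^{-2}$, then with high probability the relaxation is exact whatever the unreliable sensors report.

The relaxation is equivalent to $\ell_2/\ell_1$ recovery of block-sparse vectors [2], whose thresholds for fixed block length are studied in [3], [4]. For long blocks, no sharper analysis can move the curve $(1+\sqrt\gamma)/2$ (Remark 2), so a different solver is needed.

Earlier improvements concern other settings. When the errors are independent of the matrix, state evolution indicates that message passing with James–Stein shrinkage approaches $\beta>\gamma$ for long blocks [5]. For certain random signals, reweighting improves the weak threshold of $\ell_1$ minimization [6]. Neither result covers errors chosen with knowledge of the matrix, and [6] records the uniform question as open for $m=1$. List-decodable regression from batches [7], [8] allows such errors, but its sample requirements force $\gamma\to0$. Optimal list-decoding radii are known for specially constructed codes over finite alphabets [9], [10], whereas in RS the matrix is given.

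The first contribution of this paper is a solver that searches a bounded tree of weighted SOCPs (Section III). The second is its analysis (Section IV), summarized below. Here $m_0$ and $t$ depend only on $\beta$ and $\gamma$.

| Result | Condition on $\beta$ | Condition on $m$ | Output |
|---|---|---|---|
| [1, Th. 2] | $\beta>(1+\sqrt\gamma)/2$ | $m\ge m_0$ | the unique solution |
| Theorem 1 | $\beta>4\gamma/(1+3\gamma)$ | $m\ge m_0$ | all solutions |
| Theorem 2 | $\beta>\gamma$ (optimal) | $m\ge\max\{m_0,k^t\}$ | all solutions |
| Corollary 1, $\gamma<1/3$ | $\beta\ge(1+\gamma)/2$ (optimal) | $m\ge m_0$ | the unique solution |
| Corollary 1, any $\gamma$ | $\beta\ge(1+\gamma)/2$ (optimal) | $m\ge\max\{m_0,k^{15}\}$ | the unique solution |

The last row includes the regime of fixed $k$ and growing $n$ in which the bound of [1] is derived. The third contribution is a constant-factor guarantee for the noisy combinatorial problem posed in [1] (Section V).

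The closest earlier method is that of Das, Jain, Kong, and Sen [7], which builds on multi-filtering [11]. It computes a stationary point of a weighted loss, and branches when the batch gradients have a direction of large variance. The same principle is used here. The bound on the depth of the tree is the energy argument of Frieze and Kannan [12], whose regularity lemma is applied to decoding in [10], [13]. Self-avoiding sums and random colorings are borrowed from [14], [15], and the recursion in Lemma 5 resembles those for free stochastic measures [16]. What is new are the uniform estimates for the test matrices, which lose no constant factor in the thresholds that they establish as optimal.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. A vector $v\in\mathbb R^{km}$ has blocks $v_i\in\mathbb R^m$, indexed by $\mathcal I:=\{1,\dots,k\}$. A subscript $E\subset\mathcal I$ selects blocks, $\bar E$ is the complement of $E$, and $\chi_E\in\{0,1\}^k$ is its indicator. Positive constants $C,c$ may change between occurrences.

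## II. Preliminaries and Problem Statement

Sensor $i$ provides $A_i\in\mathbb R^{m\times n}$ and $b_i\in\mathbb R^m$. These are stacked into $A\in\mathbb R^{N\times n}$ and $b\in\mathbb R^N$, where $N:=km$. The entries of $A$ are independent $\mathcal N(0,1)$ variables, while $b$ is arbitrary and may depend on $A$. For an integer $s$, let $\beta:=s/k$ and $\gamma:=n/N$, both assumed to lie in $(0,1)$. A vector $x$ is *$s$-consistent* if $b_i=A_ix$ for at least $s$ sensors.

**Problem Statement.** *Given $(A,b,s)$, find all $s$-consistent vectors.*

If there is at least one such vector, solving this problem also solves the NP-hard problem of [1]. The following limits apply to every solver; part (a) is essentially [1, Lemma 1].

**Proposition 1.** *(a) If $\beta<(1+\gamma)/2$, then for every $A$ some $b$ has two $s$-consistent vectors. If $\beta\ge(1+\gamma)/2$, then almost surely no $b$ has two. (b) If $\beta<\gamma$, the set of $s$-consistent vectors is empty or infinite.*

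*Proof.* (a) Partition $\mathcal I$ into $E_0,E_1,E_2$ with $|E_0|=\max\{2s-k,0\}$ and $|E_0\cup E_j|\ge s$ for $j=1,2$. If $\beta<(1+\gamma)/2$, then $A_{E_0}$ has fewer than $n$ rows, so $A_{E_0}u=0$ for some $u\ne0$. Set $b_i=A_iu$ on $E_2$ and $b_i=0$ elsewhere. Both $0$ and $u$ are $s$-consistent.

If $\beta\ge(1+\gamma)/2$, two $s$-consistent vectors satisfy at least $(2s-k)m\ge n$ common equations. They coincide, since almost surely any $n$ rows of $A$ are independent.

(b) Any $s$ sensors supply fewer than $n$ equations. ∎

One definition will cover both exact and noisy data. A list of vectors is *$\Lambda$-complete* for $b$ if, for every $x_0\in\mathbb R^n$ and every $S\subset\mathcal I$ with $|S|=s$, it contains an $x$ such that
$$\|A(x-x_0)\|\le\Lambda\|b_S-A_Sx_0\|.$$
Since $A$ almost surely has full column rank, such a list contains every $s$-consistent vector.

## III. RS Solvers

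### A. A Tree of Weighted SOCPs

For $w\in\mathcal W:=\{w\in[0,1]^k:\sum_iw_i=s\}$, consider
$$\min_x\ \sum_{i=1}^kw_i\|b_i-A_ix\|.\tag{$P_w$}$$
Equal weights give the relaxation $(P_1)$ of [1]. Weighted versions also appear in [1], with a different update rule and no recovery theorem.

Let $\mathcal T$ be the set of $N\times k$ block-diagonal matrices $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ with $\theta_i\in\mathbb R^m$ and $\|\theta_i\|\le1$. If $x$ solves $(P_w)$ and $r:=b-Ax$, the optimality conditions provide $\Theta\in\mathcal T$ with
$$r_i=\|r_i\|\theta_i\ \text{ for all } i,\qquad A^T\Theta w=0.\tag{1}$$
Where $r_i=0$ and $w_i>0$, the vector $\theta_i$ is read from the dual solution.

The solver has a step size $\eta>0$, an integer parameter $J$, and a positive semidefinite $k\times k$ *test matrix* $\Gamma(\Theta)$. It builds a tree of weights with root $\beta\mathbf 1$ and depth $D:=\lfloor\beta(1-\beta)/\eta^2\rfloor$. At each node $w$, it performs three steps.

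1. Solve $(P_w)$ for $(x,\Theta)$, and add $x$ to the output list.
2. Compute the $J$ leading orthonormal eigenvectors $\xi_h$ of $\Gamma(\Theta)$, or all of them if $k\le J$.
3. Unless the node has depth $D$, take as its children the Euclidean projections onto $\mathcal W$ of the points $w\pm\eta\sqrt k\,\xi_h$.

There are at most $(2J)^{D+1}$ nodes. SOCPs and eigendecompositions are treated as exact primitives, as $(P_1)$ is in [1].

### B. Two Test Matrices

With $P$ the orthogonal projector onto $\operatorname{range}(A)$, the first test matrix is
$$\Gamma_1(\Theta):=\Theta^TP\Theta .$$

The second uses a Gaussian parity-check matrix. Let $p:=N-n$, and let the columns of $U$ be an orthonormal basis of $\operatorname{range}(A)^\perp$. Independently, draw a Haar orthogonal $p\times p$ matrix $O$, and a $p\times N$ matrix $G$ with independent $\mathcal N(0,1/p)$ entries. Set $H:=(GG^T)^{1/2}OU^T$. The matrix $OU^T$ is uniformly distributed among matrices with orthonormal rows, and is independent of $G$. By the polar decomposition, $H$ has the law of $G$. Moreover, $\operatorname{null}(H)=\operatorname{range}(A)$.

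Write $H=[H_1\cdots H_k]$ and $X_i:=H_iH_i^T$. A *path* is a tuple $\pi=(i_1,\dots,i_j)$ of distinct sensors, with length $|\pi|=j\ge0$. Let $X_\pi:=X_{i_1}\cdots X_{i_j}$, the empty product being $I$. Define $T_\pi\in\mathbb R^{k\times k}$ by
$$(T_\pi)_{aa'}:=\theta_a^TH_a^TX_\pi H_{a'}\theta_{a'}\quad\text{if } a\ne a' \text{ and } a,a'\notin\pi,$$
and by zero otherwise. For an integer $t\ge1$, the second test matrix is
$$\Gamma_2(\Theta):=\sum_{|\pi|<t,\ T_\pi\ne0}\frac{T_\pi T_\pi^T}{\|T_\pi\|_F}.$$
For fixed $t$ and $m\ge k^t$, it can be formed in $O(N^3)$ operations.

## IV. Identifiability

### A. A Sufficient Condition

Fix $b$, $x_0$, and $S$ with $|S|=s$. Let $e\in\mathbb R^N$ equal $b-Ax_0$ on $S$ and zero on $\bar S$. At a node $w$ with solution $(x,\Theta)$, put
$$d:=\chi_S-w,\qquad v:=A(x_0-x).$$
For $i\in S$, one has $r_i=v_i+e_i$, so (1) gives $\theta_i^Tv_i\ge\|v_i\|-2\|e_i\|$. It also gives $w^T\Theta^Tv=0$. Therefore
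$$d^T\Theta^Tv\ \ge\ \sum_{i\in S}\|v_i\|-2\sqrt{\beta k}\,\|e\|.\tag{2}$$
Call the node *active* if $\|d\|^2\le\beta(1-\beta)k$ and $\|v\|>\Lambda\|e\|$.

**Lemma 1.** *Suppose that, for every $(x_0,S)$, each active node satisfies $\max_h|\xi_h^Td|\ge\eta\sqrt k$. Then the output is $\Lambda$-complete.*

*Proof.* Suppose that for some $(x_0,S)$ all nodes have $\|v\|>\Lambda\|e\|$. The root has $\|d\|^2=\beta(1-\beta)k$, so it is active. Since $\chi_S\in\mathcal W$, projecting onto $\mathcal W$ does not increase the distance to $\chi_S$. An active node of depth less than $D$ therefore has a child $w'$ with
$$\|\chi_S-w'\|^2\le\|d\|^2-2\eta\sqrt k\max_h|\xi_h^Td|+\eta^2k\le\|d\|^2-\eta^2k .$$
This child is active too. At depth $D$, one reaches an active node with $\|d\|^2<\eta^2k$, contradicting the hypothesis. ∎

The right-hand side of (2) is controlled by
$$\varphi(\beta,\gamma):=\beta\sqrt{1-\gamma}-\sqrt{\beta(1-\beta)\gamma},$$
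which is positive exactly when $\beta>\gamma$. Lemmas 2–5 are proved in the Appendix.

**Lemma 2 (Range space bound).** *Let $\delta>0$, $\sqrt{\gamma'}:=\sqrt\gamma+\delta<1$, and $m\ge64/\delta^2$. With probability at least $1-e^{-\delta^2n/32}$, all $v\in\operatorname{range}(A)$ and $E\subset\mathcal I$ satisfy*
$$\sum_{i\in E}\|v_i\|\ge\varphi(|E|/k,\gamma')\sqrt k\,\|v\|.$$

### B. Probability Bound for Constant Block Length

The matrix $\Theta$ depends on $A$ and on the unreliable data, so $\Gamma_1(\Theta)$ can have eigenvalues well above $\gamma$. The next lemma shows that it cannot have many.

**Lemma 3.** *Let $0<\delta<1$, $m\ge256/\delta^2$, and $J:=\lceil C_0\delta^{-2}\log(2/\delta)\rceil$, where $C_0$ is a large absolute constant. With probability at least $1-e^{-N}$, for every $\Theta\in\mathcal T$, at most $J$ singular values of $P\Theta$ exceed $\sqrt\gamma+\delta$.*

**Theorem 1.** *Assume $\beta>4\gamma/(1+3\gamma)$, or equivalently,*
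$$g:=\sqrt{\frac{\beta}{4-3\beta}}-\sqrt\gamma>0,$$
*and let $m\ge1024/g^2$. For suitable $J$ and $\eta$, the solver based on $\Gamma_1$ has at most $\exp(Cg^{-4}\log^2(2/g))$ nodes, with $C$ absolute. With probability at least $1-e^{-g^2n/128}-e^{-N}$, its output is $(8/g)$-complete for every $b$.*

*Proof.* Apply Lemmas 2 and 3 with $\delta=g/2$, and set $\eta:=g\sqrt\beta/(4\sqrt J)$. Then $D\le16J/g^2$, which gives the number of nodes.

Define acute angles by $\sin\psi=\sqrt{\beta/(4-3\beta)}$ and $\sin\psi'=\sqrt{\gamma'}$. Since $\sin(\psi-\psi')\ge\sin\psi-\sin\psi'=g/2$,
$$\varphi(\beta,\gamma')-\sqrt{\beta(1-\beta)\gamma'}=\sqrt{\beta(4-3\beta)}\,\sin(\psi-\psi')\ge\frac{g\sqrt\beta}{2}.\tag{3}$$
Consider a node that is active for $\Lambda=8/g$. As $v=Pv\neq0$, inequality (2) and Lemma 2 yield
$$\|P\Theta d\|\ge\Big(\varphi(\beta,\gamma')-\frac{g\sqrt\beta}{4}\Big)\sqrt k .$$
Let $d'$ be the projection of $d$ onto the span of the $\xi_h$. Lemma 3 and $\|P\Theta\|\le1$ give
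$$\|P\Theta d\|\le\|d'\|+\sqrt{\gamma'}\,\|d\|\le\|d'\|+\sqrt{\beta(1-\beta)\gamma' k}.$$
By (3), $\|d'\|\ge g\sqrt{\beta k}/4$. Hence $\max_h|\xi_h^Td|\ge\eta\sqrt k$, and Lemma 1 applies. ∎

### C. Probability Bound at the Optimal Thresholds

Two properties of $\Gamma_2$ are needed. The first bounds its trace, and thus the number of its large eigenvalues.

**Lemma 4.** *If $m\ge k^t$, then with probability at least $1-2e^{-N/2}$, every $\Theta\in\mathcal T$ satisfies*
$$\operatorname{tr}\Gamma_2(\Theta)=\sum_{|\pi|<t}\|T_\pi\|_F\le C_1,$$
*where $C_1$ depends only on $\gamma$ and $t$.*

The second says that the left-hand side of (2) is approximated by a sum over short paths of unreliable sensors. For $\beta>\gamma$, define
$$\rho:=\frac{1-\beta}{1-\gamma}<1,\qquad f_t(\rho):=\rho^{(t-1)/2}\Big[(t+1)\sqrt\rho+t\rho+\frac t2\big(1+\sqrt{2\rho}\big)^2\Big].$$

**Lemma 5.** *Let $\beta>\gamma$ and $\varepsilon>0$. There are $k_0$ and $c$, depending only on $(\gamma,t,\varepsilon)$, such that for $k,m\ge k_0$ the following holds with probability at least $1-e^{-cN}$. For every $S$ of size $s$, there are a matrix $L\in\mathbb R^{N\times N}$ and scalars $\alpha_0,\dots,\alpha_{t-1}$ such that:*

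*(i) $\|L\|$ and the $|\alpha_j|$ are at most $C(\gamma,t)$, and the block columns of $L$ indexed by $\bar S$ vanish;*

*(ii) for all $\Theta\in\mathcal T$,*
$$\Theta^TL\Theta=\sum_{\pi\subset\bar S,\ |\pi|<t}\alpha_{|\pi|}T_\pi\operatorname{diag}(\chi_S);$$

*(iii) for all $\Theta\in\mathcal T$, $v\in\operatorname{range}(A)$, and $d\in\chi_S-\mathcal W$,*
$$|d^T\Theta^T(v+Lv)|\le\big(\sqrt{1-\beta}\,f_t(\rho)+\varepsilon\big)\sqrt k\,\|v\|.$$

**Theorem 2.** *Let $\beta>\gamma$. There are $t,m_0,J,\eta,\Lambda,c$, depending only on $(\beta,\gamma)$, with the following property. If $m\ge\max\{m_0,k^t\}$, then with probability at least $1-e^{-cn}$ over $(A,H)$, the output of the solver based on $\Gamma_2$ is $\Lambda$-complete for every $b$. If $\beta\ge(1+\gamma)/2$, one may take $t=15$, with the other constants depending only on $\gamma$.*

*Proof.* Since $f_t(\rho)\to0$ as $t\to\infty$, there are $t$ and $\Delta>0$ with
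$$\varphi(\beta,\gamma)-\sqrt{1-\beta}\,f_t(\rho)\ge4\Delta.\tag{4}$$
All constants below depend only on $(\gamma,t,\Delta)$. Apply Lemma 2 with $\delta$ so small that $\varphi(\beta,\gamma')\ge\varphi(\beta,\gamma)-\Delta$. Assume first that $k\ge k_0$, and apply Lemmas 4 and 5 with $\varepsilon=\Delta$.

Take $\Lambda\ge1$. At an active node, define $y\in\mathbb R^k$ by $y_i=\|r_i\|$ on $S$ and $y_i=0$ on $\bar S$. Then $\|y\|\le2\|v\|$. By (1) and (i), $L\Theta y=Lv+Le$. Combining (2), Lemma 2, (iii), and (4),
$$\begin{aligned}-d^T\Theta^TL\Theta y&=d^T\Theta^Tv-d^T\Theta^T(v+Lv)-d^T\Theta^TLe\\&\ge(2\Delta-C/\Lambda)\sqrt k\,\|v\|\ \ge\ \Delta\sqrt k\,\|v\|\end{aligned}$$
once $\Lambda$ is large. By (ii) and the Cauchy–Schwarz inequality, the left-hand side is at most
$$C\|y\|\sum_{|\pi|<t}\|T_\pi^Td\|\le2C\|v\|\,(\operatorname{tr}\Gamma_2)^{1/2}(d^T\Gamma_2d)^{1/2}.$$
Lemma 4 now gives $d^T\Gamma_2d\ge c_1k$ for a constant $c_1>0$.

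Choose $J\ge\max\{C_1/c_1,k_0\}$. The eigenvalues of $\Gamma_2$ after the $J$th are at most $C_1/J\le c_1$, and $\|d\|^2\le k/4$. Hence
$$c_1k\le C_1\max_h(\xi_h^Td)^2+c_1k/4,$$
and Lemma 1 applies whenever $\eta^2\le c_1/(2C_1)$.

If $k<k_0$, the $\xi_h$ form a basis of $\mathbb R^k$. For $\Lambda\ge1/\Delta$, inequality (2) and Lemma 2 give $\|d\|\ge\Delta\sqrt k$ at every active node. Lemma 1 then applies whenever $\eta\le\Delta/\sqrt J$.

Finally, let $\beta\ge(1+\gamma)/2$. Then $\rho\le1/2$ and $\gamma\le2\beta-1$, so
$$\frac{\varphi(\beta,\gamma)}{\sqrt{1-\beta}}=\frac\beta{\sqrt\rho}-\sqrt{\beta\gamma}\ge\frac1{\sqrt2+\sqrt{2-1/\beta}}\ge\sqrt2-1>0.414 .$$
On the other hand, $f_{15}(\rho)\le f_{15}(1/2)=(8\sqrt2+37.5)/128<0.382$. The left-hand side of (4) is thus at least $0.07\,\varphi(\beta,\gamma)$. Also,
$$\varphi(\beta,\gamma)\ge\beta(1-2^{-1/2})\sqrt{1-\gamma}\ge\sqrt{1-\gamma}/7.$$
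So (4) holds with $t=15$ and $\Delta=\sqrt{1-\gamma}/400$. ∎

**Corollary 1 (Recovery at the identifiability limit).** *Let $\beta\ge(1+\gamma)/2$ and $m\ge m_0(\gamma)$. Assume that $\gamma<1/3$ or $m\ge k^{15}$. With probability at least $1-e^{-c(\gamma)n}$, every $b$ has at most one $s$-consistent vector, and the solver finds it whenever it exists. The number of SOCPs is bounded in terms of $\gamma$ alone. No solver has this guarantee for $\beta<(1+\gamma)/2$.*

*Proof.* If $\gamma<1/3$, then $g\ge\sqrt{(1+\gamma)/(5-3\gamma)}-\sqrt\gamma>0$, and Theorem 1 applies. If $m\ge k^{15}$, Theorem 2 applies. Keep the $s$-consistent members of the list and use Proposition 1. ∎

*Remark 1 (Comparison with [1]).* The condition of [1, Th. 2] reads $\sqrt\gamma<2\beta-1$. Theorem 1 replaces $2\beta-1$ by $\sqrt{\beta/(4-3\beta)}$. This is strictly larger for $1/2<\beta<1$, because
$$\beta-(2\beta-1)^2(4-3\beta)=4(1-\beta)^2(3\beta-1).$$
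The threshold therefore improves for every $\gamma$, even at constant block length. The numerical constant in the condition on $m$ is larger than in [1]. However, the root of the tree is $(P_1)$, so the list contains the solution whenever $(P_1)$ succeeds.

*Remark 2 (The unweighted relaxation cannot do better).* Fix $\max\{\gamma,1/2\}<\beta<(1+\sqrt\gamma)/2$ and a set $S$ of size $s$, and let $m\to\infty$. Let $v$ minimize $\lambda:=\|v_S\|^2$ over the unit vectors of $\operatorname{range}(A)$. The limiting spectrum of this quadratic form has lower edge $(\sqrt{\beta(1-\gamma)}-\sqrt{(1-\beta)\gamma})^2$ [17], which is less than $1-\beta$ in this range. By rotation invariance, the direction of $v_{\bar S}$ is uniform. With probability tending to one, it follows that
$$\sum_{i\in\bar S}\|v_i\|=(1-o(1))\sqrt{(1-\beta)(1-\lambda)k}>\sqrt{\beta\lambda k}\ge\sum_{i\in S}\|v_i\|.$$
By [1, Th. 1], $(P_1)$ then fails for some $b$.

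*Remark 3 (Block-sparse recovery).* The proofs involve $A$ only through its range, which is distributed as the null space of a $p\times N$ Gaussian matrix. Given Gaussian measurements of a block-sparse vector, take for $b$ any vector with the same measurements. Under the conditions on $m$ in Corollary 1, the solver then recovers every vector with at most $p/(2m)$ nonzero blocks.

## V. Robustness to Noise

For noisy data, [1] poses the combinatorial problem of minimizing
$$q(x):=\min_{|S|=s}\|b_S-A_Sx\|.$$
For a given $x$, this cost is evaluated by sorting the residual norms. Let $\hat x$ minimize it over the output list.

**Proposition 2.** *If the list is $\Lambda$-complete, then $q(\hat x)\le(1+\Lambda)\min_xq(x)$. If also the conclusion of Lemma 2 holds with $\gamma'<2\beta-1$, then every $x_0$ satisfies*
$$\|A(\hat x-x_0)\|\le\frac{2+\Lambda}{\varphi(2\beta-1,\gamma')}\,q(x_0).$$

*Proof.* Apply completeness to $x_0$ and a set attaining $q(x_0)$. The triangle inequality gives $q(\hat x)\le(1+\Lambda)q(x_0)$. The sets attaining $q(\hat x)$ and $q(x_0)$ share a subset $E$ of size $2s-k$. For $v=A(\hat x-x_0)$, this gives
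$$\sum_{i\in E}\|v_i\|\le\sqrt k\,\|v_E\|\le\sqrt k\,(2+\Lambda)q(x_0).$$
Lemma 2 completes the proof. ∎

## VI. Conclusions

For Gaussian matrices with long enough blocks, the fraction of unreliable sensors that can be tolerated in polynomial time was raised from $(1-\sqrt\gamma)/2$ to the optimal $(1-\gamma)/2$. The number of SOCPs is independent of the dimensions, but the bound on it is very large, and no practical efficiency is claimed. The exponent $15$ has not been optimized. Whether the exact limit can be attained at constant block length for $\gamma\ge1/3$ is not settled here.

## Appendix

Besides Bernstein's inequality and the usual bounds on nets [18], four standard facts are used.

**(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ [19].

**(F2)** A $j\times l$ standard Gaussian matrix with $j\ge l$ has expected norm at most $\sqrt j+\sqrt l$. Each of the events $\sigma_{\max}>\sqrt j+\sqrt l+u$ and $\sigma_{\min}<\sqrt j-\sqrt l-u$ has probability at most $e^{-u^2/2}$ [20].

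**(F3)** Let $\lambda_j\ge\sqrt j-1/(2\sqrt j)$ denote the expected norm of a standard Gaussian vector in $\mathbb R^j$. Let $\mathcal C$ be a closed subset of the unit sphere of $\mathbb R^N$, with $\omega:=\mathbb E\sup_{v\in\mathcal C}z^Tv<\lambda_p$ for standard Gaussian $z$. A uniformly random subspace of codimension $p$ meets $\mathcal C$ with probability at most $e^{-(\lambda_p-\omega)^2/2}$ [21], [22].

**(F4)** Under Haar measure on $SO(N)$, a function that is 1-Lipschitz in Frobenius norm exceeds its median by $u$ with probability at most $Ce^{-cNu^2}$, with $C,c$ absolute [19].

By (F2), $\|H\|\le3/\sqrt{1-\gamma}$ except with probability $e^{-N/2}$. The proofs of Lemmas 4 and 5 intersect their events with this one.

### Proof of Lemma 2

Let $\tau:=\sqrt{1-\gamma'}$ and $\mathcal C:=\{v:\|v\|=1,\ \sum_i\|v_i\|\le\tau\sqrt k\}$. The first goal is to show that $\operatorname{range}(A)$ misses $\mathcal C$, which may be assumed nonempty. For $v\in\mathcal C$ and $0\le\mu\le\sqrt m$,
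$$z^Tv\le\mu\tau\sqrt k+\Big(\sum_i(\|z_i\|-\mu)^2\Big)^{1/2},\qquad\mathbb E(\|z_i\|-\mu)^2\le(\sqrt m-\mu)^2+1 .$$
The choice $\mu=\sqrt m-\tau/\sqrt{\gamma'}\ge0$ gives $\omega\le\tau\sqrt N+\sqrt{\gamma'k}$. Since $\gamma'-\gamma\ge\delta\sqrt{\gamma'}$, $\sqrt{\gamma'}\ge\delta$, and $m\ge64/\delta^2$,
$$\lambda_p-\omega\ge\frac{\delta\sqrt{\gamma'N}-N^{-1/2}}{2\sqrt{1-\gamma}}-\sqrt{\gamma'k}\ge\frac{\delta\sqrt{\gamma'N}}4\ge\frac{\delta\sqrt n}4 .$$
By (F3), $\operatorname{range}(A)$ misses $\mathcal C$ with the stated probability.

On that event, let $v\in\operatorname{range}(A)$ be a unit vector and $y:=(\|v_i\|)_{i\in\mathcal I}$. Then $\mathbf 1^Ty\ge\tau\sqrt k$, so the component of $y$ orthogonal to $\mathbf 1$ has norm at most $\sqrt{\gamma'}$. With $\beta':=|E|/k$, the vector $\chi_E-\beta'\mathbf 1$ is orthogonal to $\mathbf 1$ and has norm $\sqrt{\beta'(1-\beta')k}$. Thus $\chi_E^Ty\ge\varphi(\beta',\gamma')\sqrt k$. ∎

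### Proof of Lemma 3

Shrinking columns cannot increase singular values, so all $\theta_i$ may be taken to be unit vectors. Such matrices $\Theta$ have a $(\delta/4)$-net in spectral norm of size at most $(9/\delta)^N$.

For fixed $\Theta$ in the net, the nonzero singular values of $P\Theta$ are distributed as those of the $n\times k$ corner $Z$ of a Haar matrix in $SO(N)$. The first $k$ columns of that matrix have the law of $G(G^TG)^{-1/2}$, with $G$ an $N\times k$ standard Gaussian matrix. By (F2), with probability at least $1-2e^{-2}>1/2$,
$$\|Z\|\le\frac{\sqrt n+\sqrt k+2}{\sqrt N-\sqrt k-2}\le\frac{\sqrt\gamma+3/\sqrt m}{1-3/\sqrt m}\le\sqrt\gamma+\frac\delta2 .$$
The Frobenius distance from $Z$ to the spectral-norm ball of radius $\sqrt\gamma+\delta/2$ is therefore a 1-Lipschitz function with median zero. If more than $J$ singular values of $Z$ exceed $\sqrt\gamma+3\delta/4$, this distance exceeds $\delta\sqrt J/4$. By (F4), that has probability at most $Ce^{-cN\delta^2J}$.

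For large $C_0$, a union bound over the net gives failure probability at most $e^{-N}$. Passing from the net to any $\Theta$ changes each singular value by at most $\delta/4$. ∎

### Proof of Lemma 4

*A Gaussian estimate.* Let $M$ be a fixed matrix with $p$ rows and rank at most $m$. Restricting $H_i^T$ to the range of $M$ and using (F1) and (F2) gives $\mathbb E\|H_i^TM\|^2\le5(m/p)\|M\|^2$. For $E\subset\mathcal I$, the quantity $(\sum_{i\in E}\|H_i^TM\|^2)^{1/2}$ is $\|M\|$-Lipschitz in $H$. Hence, except with probability $e^{-u^2N/2}$,
$$\Big(\sum_{i\in E}\|H_i^TM\|^2\Big)^{1/2}\le\frac{\sqrt5+u}{\sqrt{1-\gamma}}\,\|M\|.\tag{5}$$

*Reduction to disjoint classes.* Fix $j<t$. For a partition $E_0,\dots,E_{j+1}$ of $\mathcal I$ and $\Theta,\Theta'\in\mathcal T$, put
$$F(\Theta,\Theta'):=\sum_{\pi\in E_1\times\dots\times E_j}\big\|\Theta_{E_0}^TH_{E_0}^TX_\pi H_{E_{j+1}}\Theta'_{E_{j+1}}\big\|_F,$$
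where $\Theta_E:=\operatorname{diag}(\theta_i:i\in E)$. If sensors are assigned to classes independently and uniformly, then $j+2$ distinct sensors fall in prescribed classes with probability $(j+2)^{-(j+2)}$. By convexity of the norm, $\sum_{|\pi|=j}\|T_\pi\|_F$ is at most $(j+2)^{j+2}$ times the average of $F(\Theta,\Theta)$ over partitions.

The function $F$ is a seminorm in each argument. Its supremum is therefore at most four times its maximum over pairs from a $(1/2)$-net of $\mathcal T$, which can be taken of size at most $5^N$.

*Bound for a fixed partition and pair.* Let $M_{j+1}:=H_{E_{j+1}}\Theta'_{E_{j+1}}$. For $l=j,\dots,0$ in turn, set $\mu_i:=\|H_i^TM_{l+1}\|$ for $i\in E_l$. For $l\ge1$, also set
$$M_l:=\big[X_iM_{l+1}/\mu_i\big]_{i\in E_l}=H_{E_l}\operatorname{diag}\big(H_i^TM_{l+1}/\mu_i:i\in E_l\big),$$
where the brackets denote horizontal concatenation and $0/0:=0$.

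Each $M_l$ has norm at most $\|H\|$ and at most $k^{j+1}\le m$ columns. Moreover, $M_{l+1}$ is independent of $H_{E_l}$, so (5) applies conditionally on $M_{l+1}$. There are at most $t^2(t+1)^k25^N$ choices of $j$, $l$, partition, and pair. For a large constant $u=u(t)$, all these instances of (5) hold except with probability $e^{-N}$. Then $\sum_{i\in E_l}\mu_i^2\le C$ for every $l$.

The matrix $M_1$ is a concatenation of submatrices $M_1[\pi]$ satisfying $X_\pi M_{j+1}=(\prod_{i\in\pi}\mu_i)M_1[\pi]$. By the Cauchy–Schwarz inequality,
$$F(\Theta,\Theta')\le\Big(\sum_\pi\prod_{i\in\pi}\mu_i^2\Big)^{1/2}\big\|\Theta_{E_0}^TH_{E_0}^TM_1\big\|_F\le\prod_{l=0}^j\Big(\sum_{i\in E_l}\mu_i^2\Big)^{1/2}\le C .$$
Summing over $j<t$ completes the proof. ∎

### Proof of Lemma 5

Constants $C$ depend only on $(\gamma,t)$, and $\varepsilon_1\in(0,1)$ is chosen at the end. For $E\subset\mathcal I$, let $Q_E$ be the coordinate projector of $\mathbb R^N$ onto the blocks in $E$, and put
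$$W_E:=\sum_{i\in E}X_i,\qquad B_j(E):=\sum_{\pi\subset E,\ |\pi|=j}X_\pi .$$
Let $Y_j(E)$ be the $N\times p$ matrix with block rows $H_a^TB_j(E\setminus\{a\})$. Averaging over a uniformly random partition $E_0,\dots,E_j$ of $\mathcal I$ gives
$$Y_j(E)=(j+1)^{j+1}\,\mathbb E\big[Q_{E_0}H^TW_{E\cap E_1}\cdots W_{E\cap E_j}\big].$$
Hence $\|Y_j(E)\|\le C$ for all $E$ and $j<t$.

*Step 1: paths that return to their starting sensor.* Let $(x)_h:=x(x-1)\cdots(x-h+1)$. With the required probability, all $h<t$, $E\subset\mathcal I$, and $a\notin E$ satisfy
$$\big\|H_a^TB_h(E)H_a-(|E|)_h(m/p)^hI\big\|\le C\varepsilon_1 .\tag{6}$$

To see this, fix disjoint sets $E_1,\dots,E_h$ not containing $a$, and unit vectors $x,x'\in\mathbb R^m$. Put $y:=H_ax$ and $y_l:=W_{E_{l+1}}\cdots W_{E_h}H_ax'$. Conditionally on $(y,y_l)$, the quantity $y^Ty_{l-1}=y^TW_{E_l}y_l$ is a sum of $|E_l|m\le N$ independent products of two Gaussian variables. By Bernstein's inequality, except with probability $2e^{-c\varepsilon_1^2N}$,
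$$\big|y^Ty_{l-1}-(|E_l|m/p)\,y^Ty_l\big|\le\varepsilon_1\|y\|\|y_l\|.$$
Likewise, $|y^Ty_h-x^Tx'|\le\varepsilon_1$.

A union bound over $a$, the sets, and $(1/4)$-nets for $x$ and $x'$ involves at most $e^{C(k+m)}$ events. This factor is absorbed when $k,m\ge k_0$, since $N=km$. Telescoping gives
$$\Big\|H_a^TW_{E_1}\cdots W_{E_h}H_a-\prod_{l=1}^h(|E_l|m/p)\,I\Big\|\le C\varepsilon_1.$$
For $h=0$, this is (6). For $h\ge1$, average over uniformly random partitions of $E$ into $h$ classes and multiply by $h^h$.

*Step 2: a recursion.* Write $B_j:=B_j(\bar S)$, $Y_j:=Y_j(\bar S)$, and $W:=W_{\bar S}$, and note that $|\bar S|m/p=\rho$. Let $\approx$ denote equality up to $C(\varepsilon_1+1/k)$ in spectral norm. Then $B_0=I$ and, for $j<t$,
$$B_{j+1}=HQ_{\bar S}Y_j,\qquad H^TB_j\approx Y_j+\sum_{h=0}^{j-1}\rho^hQ_{\bar S}Y_{j-1-h}.\tag{7}$$

The first identity separates the first sensor of each path. For the second, block row $a$ of $H^TB_j-Y_j$ collects the paths containing $a$, and so vanishes for $a\in S$. For $a\in\bar S$, the paths with $a$ in position $h+1$ contribute
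$$\sum_{\pi',\pi''}(H_a^TX_{\pi'}H_a)H_a^TX_{\pi''}=2^{j-1}\,\mathbb E\big[H_a^TB_h(E_1\setminus\{a\})H_a\cdot H_a^TB_l(E_2\setminus\{a\})\big].$$
Here $\pi'$ and $\pi''$ are disjoint paths in $\bar S\setminus\{a\}$ of lengths $h$ and $l:=j-1-h$, and $(E_1,E_2)$ is a uniformly random partition of $\bar S$.

Stacked over $a$, the matrix inside the expectation is a block-diagonal matrix times the bounded matrix $Q_{\bar S}Y_l(E_2)$. By (6), replacing every $H_a^TX_{\pi'}H_a$ with $(m/p)^hI$ therefore changes the stacked sum by at most $C\varepsilon_1$. Each $\pi''$ then has coefficient $(|\bar S|-1-l)_h(m/p)^h=\rho^h+O(1/k)$. This proves (7).

Define $L_j$ to have $(a,a')$ block $H_a^TB_j(\bar S\setminus\{a\})H_{a'}$ when $a'\in S$ and $a\ne a'$, and zero otherwise. The definition of $T_\pi$ and (6) give
$$\Theta^TL_j\Theta=\sum_{\pi\subset\bar S,\ |\pi|=j}T_\pi\operatorname{diag}(\chi_S),\qquad L_j\approx Y_jHQ_S-\rho^jQ_S.\tag{8}$$
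Let $\alpha_j$ be the value at $\zeta=-1$ of the Taylor polynomial of degree $t-1$ of $\zeta^j(1+\rho\zeta)^{-j-1}$ about zero. Then $L:=\sum_{j<t}\alpha_jL_j$ satisfies (i) and (ii).

*Step 3: solving the recursion.* Relations (7) and (8) determine $L_0,\dots,L_{t-1}$ through a bounded number of operations with bounded matrices. Up to $\approx$, they may thus be solved as exact equalities.

For the exact recursion, introduce the formal series $B(z)=\sum_jB_jz^j$, and similarly $Y(z)$ and $L(z)$. Substituting $z=\zeta/(1+\rho\zeta)$ gives
$$B(z)=I+zHQ_{\bar S}Y(z),\qquad H^TB(z)=(I+\zeta Q_{\bar S})Y(z),$$
and $L(z)=Y(z)HQ_S-(1+\rho\zeta)Q_S$. Eliminating $B(z)$ and $Y(z)$,
$$\frac{L(z)}{1+\rho\zeta}=(I+\zeta Q_S)H^T\big[(1+\zeta)(1+\rho\zeta)I-\zeta W\big]^{-1}HQ_S-Q_S .$$
The inverse equals $\sum_jR_j(W)(-\zeta)^j$, where $R_{-1}=0$, $R_0=1$, and
$$R_{j+1}(x)=(1+\rho-x)R_j(x)-\rho R_{j-1}(x).\tag{9}$$
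Truncating at degree $t-1$ and setting $\zeta=-1$ yields
$$L\approx\Big[Q_{\bar S}H^T\sum_{j<t}R_j(W)+Q_SH^TR_{t-1}(W)\Big]HQ_S-Q_S .$$

Summing (9) shows that $x\sum_{j<t}R_j(x)=1-R_t(x)+\rho R_{t-1}(x)$. For $v\in\operatorname{range}(A)$, one has $HQ_Sv=-H_{\bar S}v_{\bar S}$. With $K:=H_{\bar S}^TH_{\bar S}$, it follows that $\|v+Lv-u\|\le C(\varepsilon_1+1/k)\|v\|$, where
$$u_{\bar S}=\big(R_t(K)-\rho R_{t-1}(K)\big)v_{\bar S},\qquad u_S=-H_S^TH_{\bar S}R_{t-1}(K)v_{\bar S}.\tag{10}$$

*Step 4: the remainder.* Apply (F2) to all $2^k$ submatrices $H_E$. For $m\ge k_0$, the following hold for all $S$ with the required probability:

- The spectrum of $K$ lies within $C\varepsilon_1$ of $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$.
- For every $E\subset S$ with $|E|\le k-s$, one has $\|H_{E\cup\bar S}\|^2\le(1+\sqrt{2\rho})^2+C\varepsilon_1$.

By (9), $R_j(x)=\rho^{j/2}U_j\big((1+\rho-x)/(2\sqrt\rho)\big)$, where $U_j$ is the Chebyshev polynomial of the second kind. Now $|U_j|\le j+1$ on $[-1,1]$, and the coefficients of $R_j$ are bounded uniformly in $\rho$. Hence
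$$\|R_j(K)\|\le(j+1)\rho^{j/2}+C\varepsilon_1\qquad(j\le t).$$
An off-diagonal block of a positive semidefinite matrix has at most half its norm. For the sets $E$ above, this gives
$$\|H_E^TH_{\bar S}\|\le\tfrac12(1+\sqrt{2\rho})^2+C\varepsilon_1 .$$

Finally, let $d=\chi_S-w$ with $w\in\mathcal W$. Then $\|d_{\bar S}\|\le\sqrt{k-s}$. The entries of $d_S$ lie in $[0,1]$ and sum to $\sum_{i\in\bar S}w_i\le k-s$. Thus $d_S$ is a convex combination of indicators of sets $E\subset S$ with $|E|\le k-s$. By (10),
$$|d^T\Theta^Tu|\le\sqrt{k-s}\,\Big(\|u_{\bar S}\|+\max_E\|u_E\|\Big)\le\sqrt{(1-\beta)k}\,\big(f_t(\rho)+C\varepsilon_1\big)\|v\|.$$
Since $\|\Theta d\|\le\sqrt k$, property (iii) follows by taking $\varepsilon_1$ small and then $k_0$ large. ∎
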